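\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,algorithm,algorithmic}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\RR}{\mathbf R}
\newcommand{\ex}{\mathbb E}
\newcommand{\Prob}{\textnormal{Prob}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Center}{\textsc{Center}}

\title{Stochastic Optimization with Graph-Guided Regularization\\ in Almost-Linear Time with High Probability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the minimization of an expected convex loss plus a graph-guided fused lasso penalty with $d$ variables and $m$ edges. Stochastic primal-dual and ADMM-type methods pass over the graph for every sample, and their error bounds grow with the penalty. Proximal methods have better error bounds, but solve a number of network flow problems that is polynomial in the sample size.

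We show that both costs can be avoided. From $T$ stochastic subgradients with at most $s$ nonzeros each, our method attains the optimal $O(1/\sqrt T)$ objective error with high probability, with constants independent of the graph and its weights. Its total running time is $(m+d+sT)^{1+o(1)}$, which is almost linear in the size of the data it reads. We also obtain the $O(1/T)$ rate for strongly convex objectives and linear convergence for finite sums. In particular, graph-guided regularized logistic regression is solved to high accuracy in almost-linear time whenever its condition number is at most of the order of the sample size.
\end{abstract}

\section{Introduction}\label{sec:intro}
We consider the compositely regularized problem
\begin{equation}\label{prob}
\min_{x\in\RR^d}\ \Phi(x)=l(x)+r(Fx),\qquad l(x)=\ex[l(x,\xi)],
\end{equation}
where $l$ is convex and is accessed through samples, and $F\in\RR^{m\times d}$ is a weighted incidence matrix of a graph on the features. The main example is the graph-guided fused lasso,
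\[
r(Fx)=\sum_{(i,j)}c_{ij}|x_i-x_j|+\sum_i c_i|x_i|.
\]
It is the standard application of stochastic ADMM \cite{Ouyang,Zhong}, and of the stochastic primal-dual hybrid gradient method (SPDHG) of Qiao, Lin, Qin and Lu \cite{Qiao}, which is our starting point.

Suppose that each sample has $s$ nonzero features. Without a penalty, stochastic gradient descent reaches error $O(1/\sqrt T)$ in time $O(d+sT)$. Lazy updates preserve this cost for the lasso penalty \cite{Langford,Xiao}. A graph penalty couples the coordinates, and changing one coordinate of the input to its proximal mapping can change the whole output.

SPDHG avoids that mapping by taking one projected dual step per sample. This has two costs. Every iteration multiplies by $F$ and $F^\top$, so the total time is of order $(m+d)T$ even for sparse data. Moreover, the bound in \cite{Qiao}, which concerns the Lagrangian gap at a saddle point, contains the term $\lambda_{\max}(F^\top F)D_y^2/\sqrt T$. Here $D_y$ is the diameter of the dual domain, and $D_y^2$ is proportional to $m$. The question behind this line of work is whether learning with a graph penalty can be as cheap as learning without one.

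\textbf{Our contribution:} We show that it can, up to a constant factor in the error and a subpolynomial factor in the time, provided the graph is counted as part of the input. For example, suppose the stochastic subgradients have norm at most $G$ and a solution $x^*$ lies within distance $D$ of the starting point. With $T$ samples and $(m+d+sT)^{1+o(1)}$ operations, we find $\hat x$ such that
\[
\Phi(\hat x)-\Phi(x^*)=O\big(GD\sqrt{\Omega/T}\big)\quad\text{with probability at least }1-2e^{-\Omega}.
\]
Theorems \ref{thm:convex}--\ref{thm:sum} cover smooth and nonsmooth losses, strongly convex objectives, and finite sums.

The proof rests on two observations. First, the dual variable is a flow, which we improve by pushing flow around cycles. The potential that counts these cycle steps differs only by a constant from the Lyapunov function of the stochastic method. One inequality therefore bounds both the error and the work of all $T$ dual updates together, although a single update may be expensive. Second, cycle steps determine the primal iterate only up to a small error in each coordinate. This error may be large in the Euclidean norm. However, it is only paired with gradients, whose $\ell_1$ norm is controlled by sparsity. Balancing the two effects gives the term $sT$.

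\textbf{Related work:} Stochastic ADMM and primal-dual methods have been improved by acceleration and variance reduction \cite{CLO,Suzuki,Liu}, and by sampling rows of $F$ or paths of the graph \cite{CERS,Snake}. The available complexity bounds for these methods depend on the norm or conditioning of $F$, or on the size of the dual variable.

This dependence disappears if the proximal mapping is computed accurately. That is a network flow problem \cite{Hochbaum}, solvable in almost-linear time \cite{CKLPPS}; a recent preprint \cite{Near} gives near-linear time for minimum-cost flow. The cost is then governed by the number of proximal steps. Accelerated minibatch methods use order $T^{1/4}$ of them for smooth losses \cite{Lan,GL}. For nonsmooth losses, the projection-efficient method of \cite{MOPES} uses order $\sqrt T$ projections. For finite sums with condition number $L/\gamma$, minibatch Katyusha \cite{Katyusha} uses order $\sqrt{L/\gamma}$ proximal steps in the worst case. When $m$ and $sT$ are both of order $N$ and $s$ is bounded, the first two approaches take time at least of order $N^{5/4}$ and $N^{3/2}$. These are the best earlier bounds independent of $F$ that we know, and a faster static flow solver cannot improve their exponents.

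Our main external tool is the dynamic min-ratio cycle data structure of Chen, Kyng, Liu, Meierhans and Probst Gutenberg \cite{CKLMP}; see also \cite{KMPS}. Reducing a barrier potential by cycle steps is due to \cite{CKLPPS}. The closest earlier amortization is in \cite{BLS,CKLMP}, where the potential is carried across edge insertions, which change the optimum monotonically. Here the subproblem changes in a non-monotone way, in response to noisy gradients at our own iterates. Our outer loops are regularized dual averaging \cite{Xiao} and dual-free SDCA \cite{SS}. The principle that additional dual ascent preserves a regret bound appears in \cite{SSS}.

\section{Problem Set-Ups}
\subsection{Assumptions}
We write $\|\cdot\|$ for the Euclidean norm and $R(x)=r(Fx)$.

\begin{assumption}\label{a:opt}
Problem \eqref{prob} has a minimizer $x^*$, and we know $x^0$ and $D>0$ with $\|x^0-x^*\|\le D$.
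\end{assumption}

\begin{assumption}\label{a:smooth}
The function $l:\RR^d\to\RR$ is convex. There are $L,M\ge0$ such that $\|p-p'\|\le L\|x-x'\|+M$ whenever $p\in\partial l(x)$ and $p'\in\partial l(x')$.
\end{assumption}
Smooth losses have $M=0$, and $G$-Lipschitz losses have $L=0$ and $M=2G$.

\begin{assumption}\label{a:graph}
We have $R(x)=\sum_{e=1}^m r_e((Fx)_e-b_e)$, where $(Fx)_e$ has the form $c_e(x_i-x_j)$ or $c_ex_i$ with $c_e>0$. Each row is either a \emph{kink}, $r_e(z)=|z|+\alpha_ez$ with $|\alpha_e|\le1$, or \emph{quadratic}, $r_e(z)=z^2/2$.
\end{assumption}
This includes the fused lasso on any weighted graph, the elastic net, Laplacian penalties, and exact penalties for box and order constraints. Note that $R\ge0$.

\begin{assumption}\label{a:noise}
There are $s\ge1$ and $\sigma>0$ such that, whenever $\|x-x^*\|\le20D$, the stochastic subgradient $\nabla l(x,\xi)$ has at most $s$ nonzero entries, its mean $\nabla l(x)$ belongs to $\partial l(x)$, and
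\[
\ex\exp\big(\|\nabla l(x,\xi)-\nabla l(x)\|^2/\sigma^2\big)\le\exp(1).
\]
\end{assumption}
Dense gradients are covered by $s=d$. The oracle reads $x$ from an array and returns a list of nonzeros. We count arithmetic operations on reals outside the oracle. For linear models the oracle itself costs $O(s)$ per call. Each theorem has a size parameter $N$, and we make the usual assumption of flow algorithms.

\begin{assumption}\label{a:range}
For a fixed constant $c$, the numbers $|b_e|$, $\|x^0\|$ and $\Omega$ are at most $N^c$. The weights $c_e$, and the nonzero parameters among $L,M,\sigma,D,\mu,\gamma,\varepsilon$ in the theorems, lie in $[N^{-c},N^c]$.
\end{assumption}
We call a quantity \emph{polynomially bounded} if it is at most $N^{O(1)}$ in absolute value.

\subsection{Smoothed Saddle Point Problem}
Let $K=c_0\log N$ and $\tau=e^{4-K}$, where $c_0$ is a sufficiently large constant depending only on $c$. In particular, $K\ge\max\{10,\,4+2\log N\}$. Define an even convex function $\phi$ on $\RR$ by
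\[
\phi(0)=\phi'(0)=0,\qquad \phi''(y)=\omega(y)^{-2},\qquad \omega(y)=\max\{1-|y|,\tau\}.
\]
This is a logarithmic barrier for $[-1,1]$, continued quadratically near and beyond the endpoints. For $\nu>0$, each row has a dual cost $\psi_e$ and a length $\ell_e$:
\[
\begin{array}{lll}
\text{kink:}&\psi_e(y)=b_ey+\nu\phi(y-\alpha_e),&\ell_e(y)=1/\omega(y-\alpha_e),\\[2pt]
\text{quadratic:}&\psi_e(y)=b_ey+y^2/2,&\ell_e(y)=1/\sqrt\nu.
\end{array}
\]
In both cases $\psi_e''=\nu\ell_e^2$, and $1/\ell_e$ is $1$-Lipschitz. For $y\in\RR^m$ put
\[
\psi(y)=\sum_e\psi_e(y_e),\qquad J(x,y)=R(x)-\ip y{Fx}+\psi(y).
\]
Decreasing $\nu$ does not increase $J$.

Given $w\in\RR^d$ and $\gamma>0$, consider the proximal problem
\begin{equation}\label{prox}
\min_z\ R(z)+\ip wz+\frac\gamma2\|z-x^0\|^2.
\end{equation}
Replacing $R(z)$ by $\max_y\{\ip y{Fz}-\psi(y)\}$ gives a saddle point problem. Its dual is to minimize
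\[
\Pi(y)=\frac\gamma2\|u(y)\|^2+\psi(y),\qquad u(y)=x^0-\frac{w+F^\top y}{\gamma}.
\]
We use a tolerance $\rho>0$ and always keep $\gamma\rho^2\le\nu\le2\gamma\rho^2$. A pair $(x,y)$ is \emph{centered} if there is a \emph{witness} $\tilde x$ such that
\begin{equation}\label{centered}
\|x-u(y)\|_\infty,\ \|\tilde x-u(y)\|_\infty,\ \|\tilde x-x\|_\infty\le\rho,\qquad J(\tilde x,y)\le\nu mK.
\end{equation}
The algorithm never computes the witness.

\section{The Algorithm and Convergence Results}
\subsection{Algorithm}
Algorithm \ref{alg} is our Stochastic Primal-Dual Flow (SPDF) method. After each sample it restores \eqref{centered} by a routine \Center, which we now describe.

\begin{algorithm}[t]
\caption{SPDF}\label{alg}
\begin{algorithmic}
\STATE \textbf{Initialize:} $\beta=200L+(M+\sigma\sqrt\Omega)\sqrt T/D$ and $\rho=D/(K\sqrt N)$.
\FOR{$t=1,\dots,T$}
\STATE Draw a fresh sample $\xi^t$ and let $g^t=\nabla l(x^{t-1},\xi^t)$.
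\STATE Set $w^t=\frac1t\sum_{k\le t}g^k$, $\ \gamma_t=\beta/t$, $\ \nu_t=\beta\rho^2\,2^{-\lfloor\log_2t\rfloor}$.
\STATE Obtain $(x^t,y^t)$ from \Center$(w^t,\gamma_t,\rho,\nu_t)$, continuing from $y^{t-1}$ (cold start if $t=1$).
\ENDFOR
\STATE Let $\bar x=\frac1{T-1}\sum_{t=1}^{T-1}x^t$.
\STATE \textbf{Output:} a point $\hat x$ within a sufficiently small distance $N^{-O(1)}$ of
\STATE \qquad $z^*=\arg\min\{R(z)+\ip{w^T}z+\frac{\beta}{2T}\|z-\bar x\|^2:\ \|z-\bar x\|_\infty\le\rho\}$.
\end{algorithmic}
\end{algorithm}

\textbf{The Network:} Take vertices $0,1,\dots,d$. A row $c_e(x_i-x_j)$ gives a \emph{row arc} from $i$ to $j$ carrying $c_ey_e$, with $j=0$ for a row $c_ex_i$. Coordinate $i$ gives a \emph{coordinate arc} from $0$ to $i$ carrying $z_i$. This flow is a circulation exactly when $z=F^\top y$. We measure the flow on row arc $e$ in units of $c_e$, which only rescales its gradient and length below. Circulations are then the vectors $f=(y,F^\top y)$.

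\textbf{Cycle Steps:} We use the following result, with its quality parameter set to $1/2$. The symbol $\circ$ denotes the entrywise product.

\begin{lemma}[Min-ratio cycle solver {\cite[Section 3]{CKLMP}}]\label{lem:ds}
There are $\kappa=N^{-o(1)}\le1$ and a deterministic data structure with the following properties, where $\theta=\kappa/20$ and $\Gamma=10\theta^2$. It is given a network with at most $N$ arcs, a circulation $f$, arc gradients $a$ and arc lengths $\bar\ell>0$. These numbers and the inverse lengths must stay polynomially bounded. It stores $f$ implicitly and supports two operations.
\begin{enumerate}
\item[(a)] \textsc{Update} changes the gradient of an arc, and also its length if the arc has just been reported.
\item[(b)] \textsc{ApplyCycle} either certifies that $\ip a\Delta\ge-\frac12\|\bar\ell\circ\Delta\|_1$ for every circulation $\Delta$, or performs a \emph{cycle step}. A cycle step adds to $f$ a circulation $\Delta$ with
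\[
\ip a\Delta=-\Gamma\le-\tfrac\kappa2\|\bar\ell\circ\Delta\|_1
\]
and reports some arcs with their current flows. Afterwards $\bar\ell_j|f_j-\bar f_j|\le\theta$ for every arc $j$, where $\bar f_j$ is its last reported (or initial) flow.
\end{enumerate}
Any $k$ cycle steps produce at most $(N+k)N^{o(1)}$ reports. Initialization, $N^{1+o(1)}$ adaptively chosen operations, and a final read-out of $f$ take time $N^{1+o(1)}$.
\end{lemma}

\textbf{The Routine \Center:} Write $\bar f=(\bar y,\bar z)$ and $\bar u=x^0-(w+\bar z)/\gamma$. We keep an explicit vector $x$. Row arc $e$ has gradient $\psi_e'(\bar y_e)/\nu$ and length $\ell_e(\bar y_e)$. Coordinate arc $i$ has gradient $-x_i/\nu$ and length $\rho/\nu$. To \emph{refresh} $i$ is to set $x_i=\bar u_i$ and update its arc. A call proceeds as follows.
\begin{enumerate}
\item If this is the first call, or $(\rho,\nu)$ has changed, build the data structure at the current $y$, with $\bar f=f$ and $x=u(y)$.
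\item Refresh every $i$ with $|x_i-\bar u_i|>\theta\rho$.
\item Call \textsc{ApplyCycle} until it returns a certificate. After each cycle step, update the reported row arcs and refresh the reported coordinates.
\end{enumerate}
A \emph{cold start} begins at $y=0$ and makes successive calls with parameters $(2^j\rho,4^j\nu)$ for $j=j_0,\dots,1,0$, where $j_0=O(\log N)$ is sufficiently large.

\textbf{Lazy Primal Updates:} Algorithm \ref{alg} stores the sum $tw^t$, which changes in at most $s$ entries per iteration. While coordinate $i$ is neither sampled nor reported, $\bar u_i$ is a known affine function of $t$. We keep in a priority queue the first time at which it would need a refresh, so Step 2 does not scan the coordinates. The average $\bar x$ is accumulated by recording when each $x_i$ changes.

Table \ref{tab} summarizes the results.

\begin{table}[t]
\centering
\caption{Convergence properties. The running time is $N^{1+o(1)}$ at constant confidence.}\label{tab}
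\medskip
\begin{tabular}{|c|c|c|c|}\hline
Objective&Convex&Strongly convex&Finite sum\\\hline
Leading error term&$O(1/\sqrt T)$&$O(1/T)$&linear rate\\\hline
$N$&$m+d+sT$&$m+d+sT$&$m+d+s(n+L/\gamma)$\\\hline
\end{tabular}
\end{table}

\subsection{Convergence under convex objective functions}
\begin{theorem}\label{thm:convex}
Let $T\ge2$, $\Omega\ge1$ and $N\ge m+d+sT$, and let Assumptions \ref{a:opt}--\ref{a:range} hold. With probability at least $1-2e^{-\Omega}$, Algorithm \ref{alg} stops after $N^{1+o(1)}$ operations and
\[
\Phi(\hat x)-\Phi(x^*)\le\frac{1250\,\beta D^2}{T}
=O\left(\frac{LD^2}{T}+\frac{(M+\sigma\sqrt\Omega)D}{\sqrt T}\right).
\]
\end{theorem}
If $\|\nabla l(x,\xi)\|\le G$ everywhere, we may take $L=0$ and $M=\sigma=2G$. The resulting rate $GD/\sqrt T$ cannot be improved even without a penalty and with unlimited computation \cite{NY}.

\subsection{Convergence under strongly convex objective functions}
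\begin{theorem}\label{thm:strong}
Let Assumptions \ref{a:opt}--\ref{a:range} hold, let $\Phi$ be $\mu$-strongly convex, and let $\Omega\ge1$ and $0<\varepsilon\le\mu D^2/4$. Restarting Algorithm \ref{alg} uses
\[
T=O\left(\Big(1+\frac L\mu\Big)\log\frac{\mu D^2}{\varepsilon}+\frac{M^2+\sigma^2\Omega}{\mu\varepsilon}\right)
\]
samples. With probability at least $1-2e^{-\Omega}$, it returns $\hat x$ with $\Phi(\hat x)-\Phi(x^*)\le\varepsilon$ after $N^{1+o(1)}$ operations, where $N=m+d+sT$.
\end{theorem}
A ridge term can be placed in $R$ as $d$ quadratic rows, so it does not affect $s$.

\subsection{Convergence under finite-sum objective functions}
Now let
\begin{equation}\label{erm}
\Phi(x)=\frac1n\sum_{k=1}^nl_k(x)+\frac\gamma2\|x-x^0\|^2+R(x).
\end{equation}
Each $l_k$ is convex, has an $L$-Lipschitz gradient with $L>0$, and depends on $s_k\ge1$ known coordinates. Put $s=\frac1n\sum_ks_k$ and $\eta=1/(n+L/\gamma)$. We store vectors $p_k$ supported on those coordinates, and their average $w$. An iteration draws $k$ uniformly, sets
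\begin{equation}\label{sdca}
p_k\leftarrow p_k+n\eta\,(\nabla l_k(x)-p_k),
\end{equation}
and calls \Center$(w,\gamma,\rho,\gamma\rho^2)$. A phase consists of one initial call to \Center{} and $\lceil6/\eta\rceil$ iterations. We start with $y=0$, all $p_k=0$ and a large $\rho=N^{O(1)}$, halve $\rho$ between phases, and output $u(y)$ after $O(\log N)$ phases.

\begin{theorem}\label{thm:sum}
Let $N=m+d+s(n+L/\gamma)$ and $\varepsilon>0$. Suppose Assumptions \ref{a:graph} and \ref{a:range} hold and $\|\nabla l_k(x^0)\|\le N^c$ for all $k$. With probability at least $1/2$, the method finds an $\varepsilon$-optimal point of \eqref{erm} using $O((n+L/\gamma)\log N)$ component gradients and $N^{1+o(1)}$ operations. The best of $\lceil2\Omega\rceil$ independent runs, each stopped at this time bound, is $\varepsilon$-optimal with probability at least $1-e^{-\Omega}$.
\end{theorem}
For logistic or least-squares regression, $sn$ is the number of nonzeros in the data matrix. The time is therefore almost linear in the input size when $L/\gamma=O(n)$.

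\section{Technical Proofs}
\subsection{Key lemmas for the dual updates}
Throughout this subsection $m+d\le N$.

\begin{lemma}\label{lem:barrier}
For $y,z\in\RR$ let $J_e(z,y)=r_e(z-b_e)-yz+\psi_e(y)$.
\begin{enumerate}
\item[(a)] For a quadratic row, $J_e(z,y)=(z-b_e-y)^2/2$. For a kink with $|z-b_e|\le\nu/(2\tau)$, we have $J_e(z,y)\ge\nu\phi(y-\alpha_e)/2\ge\nu(y-\alpha_e)^2/4$.
\item[(b)] If $|z-\psi_e'(y)|\le\nu\ell_e(y)$, then $J_e(z,y)\le\nu K$.
\end{enumerate}
\end{lemma}
\begin{proof}
For a quadratic row the identity is immediate, and it gives $J_e\le\nu/2$ in (b). For a kink put $\hat y=y-\alpha_e$ and $\hat z=(z-b_e)/\nu$. Then $J_e/\nu=|\hat z|-\hat y\hat z+\phi(\hat y)$, and by symmetry we may assume $\hat y\ge0$. Integrating $\phi''$ gives
\[
\phi'(\hat y)\ge\frac1{\omega(\hat y)}-1,\qquad
\phi'(1)=\frac2\tau-1\ge\frac1\tau,\qquad
\phi(1)=\log\frac1\tau+\frac12=K-\frac72.
\]
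In (a), $|\hat z|-\hat y\hat z\ge-(\hat y-1)_+/(2\tau)\ge-\phi(\hat y)/2$. The last inequality of (a) follows from $\phi''\ge1$.

In (b), $|\hat z-\phi'(\hat y)|\le1/\omega(\hat y)$. Hence $\hat z\ge-1$, so $|\hat z|\le\hat z+2$ and
\[
J_e/\nu\le2+\phi(\hat y)+(1-\hat y)\phi'(\hat y)+|1-\hat y|/\omega(\hat y).
\]
For $\hat y\le1$ the right side is at most $3+\phi(1)$, by convexity. For $\hat y>1$ it equals $2+\phi(1)+v-v^2/2$ with $v=(\hat y-1)/\tau$. Both are at most $K$.
\end{proof}

\begin{lemma}\label{lem:center}
Every cycle step of \Center{} decreases $\Pi$ by at least $\nu\Gamma/2$. When the routine stops, $(x,y)$ is centered.
\end{lemma}
\begin{proof}
As a function of $f=(y,z)$, the quantity $\Pi/\nu$ is a sum of arc costs $\pi_j(f_j)$. Their derivatives are $\psi_e'(y_e)/\nu$ on row arcs and $-u_i/\nu$ on coordinate arcs, where $u=x^0-(w+z)/\gamma$. We claim that
\begin{equation}\label{stable}
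\bar\ell_j|f_j-\bar f_j|\le2\theta\quad\Longrightarrow\quad|\pi_j'(f_j)-a_j|\le5\theta\bar\ell_j.
\end{equation}
On a row arc, $1/\ell_e$ is $1$-Lipschitz, so $\ell_e\le\bar\ell_e/(1-2\theta)$ between $\bar f_e$ and $f_e$. Since $\pi_e''=\ell_e^2$, the error is at most $2\theta\bar\ell_e/(1-2\theta)^2\le5\theta\bar\ell_e$. On a coordinate arc,
\[
|u_i-x_i|\le\theta\rho+|z_i-\bar z_i|/\gamma\le\theta\rho+2\theta\nu/(\gamma\rho)\le5\theta\rho.
\]
This proves \eqref{stable}. A cycle step has $\|\bar\ell\circ\Delta\|_1\le2\Gamma/\kappa=\theta$, so \eqref{stable} applies along the whole step. Thus $\Pi/\nu$ changes by at most $-\Gamma+5\theta^2=-\Gamma/2$.

At termination, zero minimizes $\ip a\Delta+\frac12\|\bar\ell\circ\Delta\|_1$ over circulations. Hence there is $\lambda\in[-\frac12,\frac12]^{m+d}$ such that $a+\lambda\circ\bar\ell$ is orthogonal to every vector $(y',F^\top y')$. Define $\tilde x_i=x_i-\rho\lambda_i$, using the coordinate arcs. Orthogonality says that $(F\tilde x)_e/\nu=a_e+\lambda_e\bar\ell_e$ for every row. By \eqref{stable} and $\theta\le1/20$,
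\[
|(F\tilde x)_e-\psi_e'(y_e)|\le\tfrac34\nu\bar\ell_e\le\tfrac34(1+\theta)\nu\ell_e(y_e)\le\nu\ell_e(y_e).
\]
Lemma \ref{lem:barrier}(b) gives $J(\tilde x,y)\le\nu mK$. Finally, $\|\tilde x-x\|_\infty\le\rho/2$ and $\|x-u\|_\infty\le\rho/4$.
\end{proof}

A \emph{reference pair} is a pair $(x^\circ,q)$ with $q\in\partial R(x^\circ)$ and $\|Fx^\circ-b\|_\infty\le\nu/(2\tau)$. In every use below, $\|Fx^\circ-b\|_\infty\le N^{c'}$ and $\nu\ge N^{-c'}K^{-2}$, where $c'$ depends only on $c$. The last condition therefore holds once $c_0$ is large enough. Define
\[
h=F^\top y-q,\qquad C(z)=R(z)-R(x^\circ)-\ip q{z-x^\circ},\qquad
V(y)=\frac\gamma2\|u(y)-x^\circ\|^2+J(x^\circ,y).
\]
Convexity gives $C\ge0$, and Lemma \ref{lem:barrier}(a) gives $J(x^\circ,y)\ge0$. That lemma also shows that a polynomial bound on $V$ gives polynomial bounds on $y$, $u$ and the arc gradients, as Lemma \ref{lem:ds} requires. We abort a run if its numbers leave a sufficiently large polynomial range.

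\begin{lemma}\label{lem:V}
The difference $V(y)-\Pi(y)$ does not depend on $y$, so every cycle step decreases $V$ by at least $\nu\Gamma/2$. If $(x,y)$ is centered with witness $\tilde x$, and $\bar a=x^\circ-x^0+(w+q)/\gamma$, then
\begin{gather}
\ip h{u(y)-x^\circ}\ge J(x^\circ,y)+C(\tilde x)-\nu mK-\rho\|h\|_1,\label{key}\\
\|h\|\le\gamma\big(\|\bar a\|+3\rho\sqrt{KN}\big),\qquad V(y)\le\gamma\big(3\|\bar a\|^2+4\rho^2KN\big).\label{size}
\end{gather}
\end{lemma}
\begin{proof}
The terms of $V-\Pi$ that involve $y$ are $-\gamma\ip{u(y)}{x^\circ}-\ip y{Fx^\circ}$, and their sum is constant. The definitions give
\begin{equation}\label{identity}
\ip h{\tilde x-x^\circ}=J(x^\circ,y)+C(\tilde x)-J(\tilde x,y).
\end{equation}
Together with \eqref{centered}, this proves \eqref{key}.

Put $\hat h=h/\gamma$, so that $u(y)-x^\circ=-\bar a-\hat h$. By \eqref{identity} and \eqref{centered},
\[
\|\hat h\|^2+J(x^\circ,y)/\gamma\le2\rho^2mK+\|\hat h\|\big(\|\bar a\|+\rho\sqrt d\big).
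\]
Young's inequality yields
\[
\|\hat h\|^2+2J(x^\circ,y)/\gamma\le4\rho^2mK+\big(\|\bar a\|+\rho\sqrt d\big)^2.
\]
Both bounds in \eqref{size} follow, since $V/\gamma\le\|\bar a\|^2+\|\hat h\|^2+J(x^\circ,y)/\gamma$.
\end{proof}

\begin{lemma}\label{lem:cold}
Let $w$, $x^0$, $\gamma^{\pm1}$ and $\rho^{\pm1}$ be polynomially bounded, and let $\nu=\gamma\rho^2$. A cold start takes time $N^{1+o(1)}$. It returns a centered pair, and $u(y)$ is within distance $3\rho\sqrt{KN}$ of the minimizer of \eqref{prox}.
\end{lemma}
\begin{proof}
Let $x^\circ$ be that minimizer. It is polynomially bounded, by comparison with $x^0$ and $R\ge0$. Take $q=-w-\gamma(x^\circ-x^0)$, so that $\bar a=0$.

At level $j_0$ we have $V(0)\le N^{O(1)}+4^{j_0}\nu mK\le2\cdot4^{j_0}\nu KN$ if $j_0$ is large enough. After the call at level $j$, \eqref{size} gives $V\le4^{j+1}\nu KN$, and lowering the level does not increase $V$. Each call therefore makes at most $32KN/\Gamma$ cycle steps, and Lemma \ref{lem:ds} gives the time bound. At the end, $\frac\gamma2\|u(y)-x^\circ\|^2\le4\gamma\rho^2KN$.
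\end{proof}

\subsection{Convergence under convex objectives}
Choose $p^*\in\partial l(x^*)$ with $-p^*\in\partial R(x^*)$, and use the reference pair $(x^*,-p^*)$. Let
\[
B(x)=l(x)-l(x^*)-\ip{p^*}{x-x^*}\ge0,
\]
so that $\Phi(x)-\Phi(x^*)=B(x)+C(x)$. The next lemma controls $\ell_1$ distances to $p^*$, although $p^*$ may be dense and large.

\begin{lemma}\label{lem:sparse}
Every vector $g$ with at most $s$ nonzeros satisfies
\begin{equation}\label{l1}
\|g-p^*\|_1\le\sqrt{2s}\,\big(\|g-p^*\|+M+\sigma\big).
\end{equation}
If $\|x-x^*\|\le20D$, then
\begin{equation}\label{selfbound}
\|\nabla l(x)-p^*\|\le\sqrt{2LB(x)}+M,\qquad
\|\nabla l(x)-p^*\|_1\le\sqrt{2s}\,\big(\sqrt{2LB(x)}+2M+2\sigma\big).
\end{equation}
\end{lemma}
\begin{proof}
By Jensen's inequality the noise has expected norm at most $\sigma$. Let $v=\operatorname{sign}(g-p^*)$ and $x'=x^*-\lambda v$ for a small $\lambda>0$. Monotonicity of $\partial l$ gives $\ip{p^*-\nabla l(x')}v\ge0$. The vector $g-\nabla l(x',\xi)$ has at most $2s$ nonzeros, so
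\[
\|g-p^*\|_1\le\ip{g-\nabla l(x')}v\le\ex\|g-\nabla l(x',\xi)\|_1
\le\sqrt{2s}\,\big(\|g-p^*\|+L\lambda\sqrt d+M+\sigma\big).
\]
Letting $\lambda\to0$ proves \eqref{l1}.

Next, move from $x$ a distance $\lambda$ in the direction of $p^*-\nabla l(x)$. Integrating the bound in Assumption \ref{a:smooth} and using $B\ge0$ gives
\[
0\le B(x)-\lambda\big(\|\nabla l(x)-p^*\|-M\big)+L\lambda^2/2.
\]
Optimizing over $\lambda\ge0$ proves the first bound in \eqref{selfbound}. For the second, apply \eqref{l1} to $g=\nabla l(x,\xi)$ and take expectations.
\end{proof}

Let $u_t(\cdot)$ and $J_t$ be defined with the parameters of iteration $t$. Put
\[
V_t(y)=\frac\beta2\|u_t(y)-x^*\|^2+tJ_t(x^*,y),
\]
which is $t$ times the function $V$ of Lemma \ref{lem:V}. Write
\[
u^t=u_t(y^t),\qquad h^t=F^\top y^t+p^*,\qquad\zeta^t=g^t-p^*,\qquad\bar\zeta^t=w^t-p^*.
\]
Let $\tilde x^t$ be a witness for $(x^t,y^t)$, and let $\chi_t$ be the number of cycle steps in iteration $t$. Set $\delta^{t+1}=g^{t+1}-\nabla l(x^t)$ if the run has not been aborted and $\|x^t-x^*\|\le20D$, and set $\delta^{t+1}=0$ otherwise.

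\begin{lemma}\label{lem:step}
If $1\le t<T$ and $\|x^t-x^*\|\le20D$, then
\begin{align*}
&V_{t+1}(y^{t+1})+B(x^t)+C(\tilde x^t)+\tfrac12\beta\rho^2\Gamma\chi_{t+1}\\
&\qquad\le V_t(y^t)+\frac{\|\zeta^{t+1}+h^t\|^2}{2\beta}
+\rho\big(\|\zeta^{t+1}\|_1+\|h^t\|_1\big)+\nu_tmK+\ip{\delta^{t+1}}{x^*-x^t}.
\end{align*}
The same holds at any moment of iteration $t+1$, with the current $y$ and the current number of cycle steps.
\end{lemma}
\begin{proof}
We have $u_{t+1}(y^t)=u^t-(\zeta^{t+1}+h^t)/\beta$ and $J_{t+1}\le J_t$. Therefore
\[
V_{t+1}(y^t)\le V_t(y^t)+J_t(x^*,y^t)-\ip{\zeta^{t+1}+h^t}{u^t-x^*}+\frac{\|\zeta^{t+1}+h^t\|^2}{2\beta}.
\]
Bound the inner product with $h^t$ by \eqref{key}. Convexity of $l$ and $\|u^t-x^t\|_\infty\le\rho$ give
\[
\ip{\zeta^{t+1}}{u^t-x^*}\ge B(x^t)+\ip{\delta^{t+1}}{x^t-x^*}-\rho\|\zeta^{t+1}\|_1.
\]
Each later cycle step decreases $V_{t+1}$ by at least $(t+1)\nu_{t+1}\Gamma/2\ge\beta\rho^2\Gamma/2$.
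\end{proof}

\subsubsection{Proof of Theorem \ref{thm:convex}}
All sums over $t$ start at $1$.

\emph{Step 1: the good event.} A mean-zero variable $X$ with $\ex\exp(X^2/v^2)\le\exp(1)$ satisfies $\ex\exp(\lambda X)\le\exp(\lambda^2v^2)$ for all $\lambda\ge0$ \cite{NJLS}. Apply this conditionally to $\ip{\delta^{t+1}}{x^*-x^t}$ with $v=20D\sigma$. By the maximal inequality for nonnegative supermartingales, with probability at least $1-e^{-\Omega}$,
\begin{equation}\label{event1}
\max_{k\le T}\sum_{t<k}\ip{\delta^{t+1}}{x^*-x^t}\le40D\sigma\sqrt{T\Omega}\le40\beta D^2.
\end{equation}
Successive conditioning gives $\ex\exp(\sum_{t\le T}\|\delta^t\|^2/\sigma^2)\le e^T$. Hence, with probability at least $1-e^{-\Omega}$,
\begin{equation}\label{event2}
\sum_{t\le T}\|\delta^t\|^2\le\sigma^2(T+\Omega)\le2\sigma^2T\Omega.
\end{equation}
Assume both events from now on.

\emph{Step 2: a joint bound on error and work.} We prove by induction on $k\le T$ that
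\begin{equation}\label{main}
V_k(y^k)+\sum_{t<k}\Big(\tfrac12B(x^t)+C(\tilde x^t)+\tfrac12\beta\rho^2\Gamma\chi_{t+1}\Big)\le153\beta D^2.
\end{equation}
Suppose this holds for all smaller indices. For $1\le t<k$ we then have $\|u^t-x^*\|\le18D$ and $\|x^t-x^*\|\le19D$, since $\rho\sqrt d\le D/10$. So Assumption \ref{a:noise} applies to $g^1,\dots,g^k$, and we may sum Lemma \ref{lem:step} over $t<k$. We bound the resulting terms using
\[
E_k=\sum_{t\le k}\|\zeta^t\|^2,\qquad\Lambda_k=\sum_{t<k}\big(\|\zeta^{t+1}\|_1+\|h^t\|_1\big).
\]

We have $\|\zeta^1\|\le LD+M+\|\delta^1\|$, and $\|\zeta^{t+1}\|\le\sqrt{2LB(x^t)}+M+\|\delta^{t+1}\|$ by \eqref{selfbound}. With \eqref{event2} and the choice of $\beta$, this gives
\begin{equation}\label{energy}
E_k\le6\beta^2D^2+6L\sum_{t<k}B(x^t).
\end{equation}

At iteration $t$, the vector $\bar a$ in Lemma \ref{lem:V} is $x^*-x^0+t\bar\zeta^t/\beta$. Since $\rho^2KN=D^2/K$, \eqref{size} gives
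\[
V_1(y^1)\le7\beta D^2+6E_k/\beta,\qquad\|h^t\|\le\|\bar\zeta^t\|+2\beta D/t.
\]
Hardy's inequality gives $\sum_{t\le k}\|\bar\zeta^t\|^2\le4E_k$. Therefore
\[
\sum_{t<k}\frac{\|\zeta^{t+1}+h^t\|^2}{2\beta}
\le\frac3{2\beta}\Big(5E_k+4\beta^2D^2\cdot\frac{\pi^2}6\Big)\le\frac{15E_k}{2\beta}+10\beta D^2.
\]

For the $\ell_1$ terms, \eqref{l1}, the Cauchy--Schwarz inequality and $sT\le N$ give
\begin{equation}\label{l1sum}
\sum_{t\le k}\|\zeta^t\|_1\le\sqrt{2N}\big(\sqrt{E_k}+\beta D\big).
\end{equation}
The identity $h^t=-\bar\zeta^t-\beta(u^t-x^0)/t$ gives $\|h^t\|_1\le\|\bar\zeta^t\|_1+20\beta D\sqrt d/t$. Let $H=\sum_{t\le T}1/t$, so that $1+H\le K/2$ and $\sum_{t<k}\|\bar\zeta^t\|_1\le H\sum_{t\le k}\|\zeta^t\|_1$. Then
\begin{equation}\label{Lambda}
\rho\Lambda_k\le\frac D{\sqrt2}\big(\sqrt{E_k}+\beta D\big)+10\beta D^2\le\frac{E_k}{2\beta}+11\beta D^2.
\end{equation}
Finally, $\sum_{t<k}\nu_tmK\le2\beta\rho^2HmK\le\beta D^2$.

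Adding these bounds and \eqref{event1}, the right side of the summed inequality is at most
\[
69\beta D^2+\frac{14E_k}\beta\le153\beta D^2+\frac{84L}\beta\sum_{t<k}B(x^t).
\]
As $84L/\beta\le1/2$, this proves \eqref{main}.

The run is not aborted. For $k\ge2$, the argument bounds $V_k$ at every moment of iteration $k$. For $k=1$, the vector $-p^*\in\partial R(x^*)$ is polynomially bounded. So is $g^1$, by \eqref{energy}, and Lemma \ref{lem:cold} applies. From \eqref{main}, \eqref{energy} and \eqref{Lambda} we also obtain
\begin{equation}\label{totals}
E_T\le16\beta^2D^2,\qquad\rho\Lambda_T\le19\beta D^2.
\end{equation}

\emph{Step 3: the output.} Let $\tilde x=\frac1{T-1}\sum_{t<T}\tilde x^t$. Convexity and \eqref{main} give
\[
2B(\bar x)+C(\tilde x)\le\frac{612\beta D^2}{T-1}\le\frac{1224\beta D^2}T.
\]
The point $\tilde x$ is feasible for the problem defining $z^*$. By \eqref{l1sum} and \eqref{totals}, $\|\bar\zeta^T\|_1\le5\sqrt{2N}\beta D/T$. Since $w^T=p^*+\bar\zeta^T$, optimality of $z^*$ gives
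\[
C(z^*)\le C(\tilde x)+2\rho\|\bar\zeta^T\|_1+\frac{\beta d\rho^2}{2T}\le C(\tilde x)+\frac{2\beta D^2}T.
\]
Also $\|z^*-x^*\|\le20D$. By convexity and \eqref{selfbound},
\[
B(z^*)\le B(\bar x)+\rho\|\nabla l(z^*)-p^*\|_1
\le B(\bar x)+\tfrac12B(z^*)+2Ls\rho^2+2\sqrt{2s}\,\rho(M+\sigma).
\]
Since $\rho\sqrt s\le D/(10\sqrt T)$, we get $B(z^*)\le2B(\bar x)+\beta D^2/T$. Altogether,
\[
\Phi(z^*)-\Phi(x^*)\le1227\beta D^2/T.
\]

To compute $\hat x$, replace the box constraint by the $2d$ kink rows
\[
Q\sum_i\big(|z_i-\bar x_i-\rho|+|z_i-\bar x_i+\rho|\big).
\]
Here $Q=N^{O(1)}$ exceeds the $\ell_\infty$ norm of every subgradient of the objective on the box. The optimality conditions show that $z^*$ is still the unique minimizer. The new problem has the form \eqref{prox}, with $\bar x$ in place of $x^0$ and size at most $3N$. Lemma \ref{lem:cold} finds $z^*$ to any fixed inverse polynomial accuracy in time $N^{1+o(1)}$. The function $\Phi$ is $N^{O(1)}$-Lipschitz within unit distance of $z^*$, so we can ensure $\Phi(\hat x)\le\Phi(z^*)+\beta D^2/T$. This proves the error bound.

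\emph{Step 4: the running time.} By \eqref{main}, iterations $2,\dots,T$ make at most
\[
\frac{306D^2}{\rho^2\Gamma}=\frac{306K^2N}\Gamma=N^{1+o(1)}
\]
cycle steps in total. They also produce $T-1$ certificates and $O(\log T)$ rebuilds. By Lemma \ref{lem:ds} there are $N^{1+o(1)}$ reports, each causing one update.

It remains to count the refreshes in Step 2 of \Center. Before such a refresh, $\bar u_i$ has moved by more than $\theta\rho$ since $x_i$ was last set. During that period $\bar z_i$ was constant, so all the movement came from increments of $t$. The increment from $t$ to $t+1$ changes $\bar u$ by $-(g^{t+1}+\bar z)/\beta$, where $\|\bar z-F^\top y^t\|_\infty\le\theta\nu_t/\rho\le2\theta\rho\beta/t$. Since $g^{t+1}+F^\top y^t=\zeta^{t+1}+h^t$, the number of these refreshes is at most
\[
\frac{\Lambda_T}{\beta\theta\rho}+2dH\le\frac{19K^2N}\theta+Kd=N^{1+o(1)},
\]
by \eqref{totals}. Each refresh and each sampled nonzero costs $O(\log N)$ in the priority queue. Lemmas \ref{lem:ds} and \ref{lem:cold} now give the total time $N^{1+o(1)}$. \qed

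\subsection{Convergence under strongly convex objectives}
\subsubsection{Proof of Theorem \ref{thm:strong}}
We use a standard restart argument, as in \cite{GL}. Let
\[
k_*=\Big\lceil\log_4\frac{\mu D^2}{2\varepsilon}\Big\rceil,\qquad D_k=2^{-k}D,\qquad\Omega_k=\Omega+1+k_*-k.
\]
Stage $k=1,\dots,k_*$ runs Algorithm \ref{alg} from the previous output, with the common size parameter $N$, radius $D_{k-1}$, confidence parameter $\Omega_k$ and
\[
T_k=\left\lceil c_1\Big(1+\frac L\mu+\frac{M^2+\sigma^2\Omega_k}{\mu^2D_{k-1}^2}\Big)\right\rceil
\]
samples, where $c_1$ is a large absolute constant.

Suppose the stage starts within distance $D_{k-1}$ of $x^*$. By Theorem \ref{thm:convex}, except with conditional probability $2e^{-\Omega_k}$, it meets its time bound and has error at most $\mu D_k^2/2$. Strong convexity then places its output within distance $D_k$ of $x^*$. The failure probabilities sum to at most $2e^{-\Omega}$, and the final error is at most $\mu D_{k_*}^2/2\le\varepsilon$.

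Since $D_{k-1}^2\ge4^{k_*-k}\cdot2\varepsilon/\mu$ and $\sum_{j\ge0}(1+j)4^{-j}<\infty$, the total $T=\sum_kT_k$ has the stated order. There are $O(\log N)$ stages, so the time is $N^{1+o(1)}$. \qed

\subsection{Convergence under finite-sum objectives}
Let $x^*$ minimize \eqref{erm}. Comparison with $x^0$ shows that it is polynomially bounded. Put $l=\frac1n\sum_kl_k$, $p_k^*=\nabla l_k(x^*)$ and $p^*=\nabla l(x^*)$. We use the reference pair $(x^*,-p^*-\gamma(x^*-x^0))$. Writing $u=u(y)$, we have
\begin{equation}\label{hsum}
h=-(w-p^*)-\gamma(u-x^*).
\end{equation}
Define
\[
A=\frac1n\sum_k\|p_k-p_k^*\|^2,\qquad U=V(y)+\frac A{2L}.
\]
This is the Lyapunov function of \cite{SS} with the additional term $J(x^*,y)$. After an abort we set $U=0$.

\begin{lemma}\label{lem:sum}
Suppose an iteration starts at a centered pair, makes $\chi$ cycle steps and ends with value $U^+$. Conditionally on the past,
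\[
\ex\big[U^++\tfrac12\nu\Gamma\chi\big]\le(1-\eta/2)U+\eta\nu KN.
\]
The right side also bounds the expected value of $U$ just before the call to \Center.
\end{lemma}
\begin{proof}
Let $v_k=\nabla l_k(x)-p_k$ and $S=\frac1n\sum_k\|\nabla l_k(x)-p_k^*\|^2$. Update \eqref{sdca} moves $u$ by $-\eta v_k/\gamma$. The expected changes in $V$ and $A$ are, respectively,
\[
-\eta\ip{\nabla l(x)-w}{u-x^*}+\frac{\eta^2}{2\gamma}\ex\|v_k\|^2
\qquad\text{and}\qquad
\eta(S-A)-\eta(1-n\eta)\ex\|v_k\|^2.
\]
Since $1-n\eta=\eta L/\gamma$, the terms in $\|v_k\|^2$ cancel in $U$. By \eqref{hsum}, the expected decrease of $U$ is $\eta$ times
\begin{equation}\label{bracket}
\ip{\nabla l(x)-p^*}{u-x^*}+\ip h{u-x^*}+\gamma\|u-x^*\|^2+\frac{A-S}{2L}.
\end{equation}
The support sizes and the Cauchy--Schwarz inequality give $\|\nabla l(x)-p^*\|_1\le\sqrt{sS}$ and $\|w-p^*\|_1\le\sqrt{sA}$. By cocoercivity of each $\nabla l_k$, the first term of \eqref{bracket} is at least
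\[
\frac SL-\rho\sqrt{sS}\ge\frac S{2L}-\frac{Ls\rho^2}2.
\]
By \eqref{key}, the second is at least $J(x^*,y)-\nu mK-\rho\|h\|_1$. From \eqref{hsum},
\[
\rho\|h\|_1\le\rho\sqrt{sA}+\gamma\rho\sqrt d\,\|u-x^*\|
\le\frac A{4L}+Ls\rho^2+\frac\gamma2\|u-x^*\|^2+\frac{\gamma\rho^2d}2.
\]
As $\nu=\gamma\rho^2$, expression \eqref{bracket} is at least
\[
V(y)+\frac A{4L}-\nu\Big(mK+\frac d2+\frac{3sL}{2\gamma}\Big)\ge\frac U2-\nu KN.
\]
Each later cycle step decreases $U$ by at least $\nu\Gamma/2$, by Lemma \ref{lem:V}.
\end{proof}

\subsubsection{Proof of Theorem \ref{thm:sum}}
We claim that $\ex U\le16\nu KN$ at the start of every phase. Initially $U\le N^{O(1)}+\nu mK$, so the claim holds if the first $\rho$ is a large enough polynomial. The initial call of a phase only decreases $U$. Lemma \ref{lem:sum} then shows that the phase ends with
\[
\ex U\le(16e^{-3}+2)\nu KN\le4\nu KN.
\]
Dividing $\nu$ by four does not increase $U$, which proves the claim.

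Summing the same lemma over a phase, and including its initial call, bounds the expected number of cycle steps in the phase by
\[
\frac{2\,(16+\eta\lceil6/\eta\rceil)KN}\Gamma\le\frac{46KN}\Gamma.
\]
An iteration changes at most $s_k$ entries of $w$, and $\gamma$ is fixed. Step 2 of \Center{} therefore examines only these coordinates. Their expected total number in a phase is $O(s/\eta)=O(N)$.

After $O(\log N)$ phases, the bound $\ex\|u-x^*\|^2\le8\rho^2KN$ is below any prescribed inverse polynomial. The function $\Phi$ is $N^{O(1)}$-Lipschitz within unit distance of $x^*$. By Markov's inequality, each of the following events has probability at most $1/6$:
\begin{enumerate}
\item The run is completed and its output is not $\varepsilon$-optimal.
\item The number of cycle steps plus examined coordinates exceeds six times its expectation.
\item At the start of one of the polynomially many calls, $U$ exceeds a sufficiently large polynomial.
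\end{enumerate}
Outside these events the run is not aborted, its output is $\varepsilon$-optimal, and Lemma \ref{lem:ds} bounds its time by $N^{1+o(1)}$. Finally, $\lceil2\Omega\rceil$ independent runs all fail with probability at most $4^{-\Omega}\le e^{-\Omega}$. Selecting the best output takes one evaluation of $\Phi$ per run. \qed

\section{Conclusions}
A graph-guided penalty can be added to stochastic convex optimization without changing the order of the statistical error, and the whole computation takes time almost linear in the size of the graph and the sampled data. The reason is that a single potential pays both for the optimization error and for every change in the dual flow.

The results are asymptotic. The factor $N^{o(1)}$ inherited from the data structure is large, and we make no claim about practical speed. Unlike SPDHG, the method is specific to graph matrices $F$ and does not allow an arbitrary convex constraint set. Its dependence on $L$ is not accelerated. Whether the term $LD^2/T$ can be replaced by $LD^2/T^2$ at the same total cost remains open.

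\end{document}
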